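# ANALYZING BEST-OF-k CONSENSUS CLUSTERING BY A SINGLE COUNT

Claude

*Autonomous unpublished manuscript*

Given $k$ clusterings of the same data, the Best-of-k algorithm returns the one with the smallest total symmetric difference distance to the others. Filkov and Skiena proved that this is a factor-2 approximation to the median partition, and that the factor cannot be lowered for this algorithm. We derive both statements, with the known sharp constant $2-2/k$, from one line of counting. The count is classical, and the simplification is modest: it replaces a metric argument and a separate calculation of distances by one inequality and its equality case. For the upper bound alone, with the triangle inequality granted, our proof is no shorter than the folklore one.

*Keywords*: consensus clustering; median partition; approximation ratio; double counting

## 1. Introduction

Different experiments on the same objects usually produce different clusterings. A natural summary is a partition whose total distance to these clusterings is as small as possible. Finding one is NP-hard, so it is useful to know how much is lost by settling for one of the inputs.

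Filkov and Skiena [1, Claim 1] answered this question with two lemmas. The first bounds the loss by a factor of 2, using the triangle inequality and averaging. The second computes the distances in a family of instances on which the loss approaches 2. Shorter proofs of the upper bound are known, and we recall them in Section 3.

This note has two parts:

- We prove the upper bound $2-2/k$ for every instance, and its tightness on $n$ elements for all $n>k\ge2$, from one displayed formula. The proof uses only the definition of the distance.
- For $k\ge3$, we read off from the same formula exactly which instances are tight.

The counting step is the one behind Plotkin's bound in coding theory [2]. Ailon, Charikar and Newman [3] use it for the expected cost of a random input clustering. The tight family is that of [1]. Our contribution is only the arrangement of these ingredients.

Section 2 defines the distance, and Section 3 states the problem and reviews earlier arguments. The proofs are in Section 4. Section 5 compares them with the known ones.

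## 2. Distances Between Clusterings

A *partition* of $\{1,\ldots,n\}$ divides this set into disjoint non-empty blocks. A *pair* is a two-element subset, and a partition *co-clusters* a pair if one of its blocks contains it. Two partitions *disagree* on a pair if exactly one of them co-clusters it. The *symmetric difference distance* $d(\pi,\pi')$ is the number of pairs on which $\pi$ and $\pi'$ disagree. It is zero only when $\pi=\pi'$.

## 3. The Consensus Problem

**CONSENSUS CLUSTERING (CC):** *The input is a list $\pi_1,\ldots,\pi_k$ of $k\ge1$ partitions of $\{1,\ldots,n\}$, with repetitions allowed. The goal is a partition $\pi$ of least cost*

$$S(\pi)=\sum_{i=1}^k d(\pi_i,\pi).$$

We write $S_{opt}$ for the least cost.

The simplest earlier proof of the upper bound that we know is folklore, and works in every metric space. Let $\pi$ be optimal and let $\pi_j$ be an input nearest to it. Then

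$$d(\pi_i,\pi_j)\le d(\pi_i,\pi)+d(\pi,\pi_j)\le 2\,d(\pi_i,\pi), \tag{1}$$

and one sums over $i$. Gusfield [4] presents the nearest-input argument for consensus strings, omitting the term $i=j$ to obtain $2-2/k$. Gionis, Mannila and Tsaparas [5] give this constant for clusterings.

A second argument works pair by pair [3]. If a fraction $w$ of the inputs co-cluster a pair, then a random input pays $2w(1-w)$ for it in expectation, after dividing costs by $k$. Every partition pays at least $\min(w,1-w)$. This is the closest predecessor of the proof below.

Other algorithms have better guarantees: $4/3$ in [3], and a randomized $1.21+\varepsilon$ due to Azgor et al. [6]. None of the results in this section is used in our proofs.

## 4. The Best-of-k Heuristic

We first determine the approximation ratio. Section 4.2 is a supplement, and is not needed for the theorem of [1].

### 4.1. *The Approximation Ratio*

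**Algorithm 1.** Best-of-k (BOK)

Compute $S(\pi_1),\ldots,S(\pi_k)$ and return an input of least cost.

Checking every pair directly takes $O(k^2n^2)$ time. We write $S_{BOK}=\min_j S(\pi_j)$ for the cost of the output.

**Claim 1.** *Algorithm 1 approximates **CC** within a factor of 2, and within no smaller constant factor. For each fixed $k\ge2$, its worst-case ratio over all $n$ is exactly $2-2/k$.*

The claim combines an inequality, Lemma 1, with a case of equality, Lemma 2.

**Lemma 1.** *Every instance satisfies $S_{BOK}\le(2-2/k)\,S_{opt}$.*

**Proof.** Let $\pi$ be any partition, and let $x_e$ be the number of inputs that disagree with $\pi$ on the pair $e$. Two inputs disagree on $e$ exactly when one is among these $x_e$ and the other is among the remaining $k-x_e$. Hence

$$k\,S_{BOK}\;\le\;\sum_{i,j=1}^k d(\pi_i,\pi_j)\;=\;2\sum_e x_e(k-x_e)\;\le\;2(k-1)\sum_e x_e\;=\;2(k-1)\,S(\pi). \tag{2}$$

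The first inequality holds because each input costs at least $S_{BOK}$, and the second because $x_e\ge1$ in every non-zero term. Now take $\pi$ optimal. □

**Lemma 2.** *Let $n>k\ge2$, and let $\pi_i$ consist of the block $\{1,i+1\}$ and singletons, for $i=1,\ldots,k$. Then $S_{BOK}=(2-2/k)\,S_{opt}>0$.*

**Proof.** Take $\pi$ to be the partition into singletons. Both inequalities in (2) become equalities: the inputs have equal cost, by symmetry among the elements $2,\ldots,k+1$, and every $x_e$ is 0 or 1. Thus $S_{BOK}=(2-2/k)S(\pi)\ge(2-2/k)S_{opt}$, and Lemma 1 gives the reverse inequality. Finally, $S_{opt}>0$ because $\pi_1\ne\pi_2$. □

Since $2-2/k$ tends to 2, this proves Claim 1.

### 4.2. *All Tight Instances*

For a partition $\pi$, let $E_i$ be the set of pairs on which $\pi_i$ disagrees with $\pi$.

**Corollary 1.** *Let $k\ge3$.*

(a) *A partition $\pi$ satisfies $S_{BOK}=(2-2/k)S(\pi)$ if and only if $E_1,\ldots,E_k$ are pairwise disjoint and of equal size. Such a $\pi$ is optimal.*

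(b) *An instance on $n$ elements with $S_{BOK}=(2-2/k)S_{opt}>0$ exists if and only if $k\le\binom n2$.*

**Proof.** (a) The second inequality in (2) is an equality exactly when every $x_e$ is 0 or 1, that is, when the $E_i$ are pairwise disjoint. In that case

$$S(\pi_j)=\sum_{i\ne j}\bigl(|E_i|+|E_j|\bigr)=S(\pi)+(k-2)|E_j|.$$

The first inequality in (2) is an equality exactly when these $k$ costs coincide. As $k\ge3$, this means that the $E_j$ have equal size. When both equalities hold, Lemma 1 gives $S(\pi)\le S_{opt}$.

(b) Given such an instance, apply (a) to an optimal $\pi$. The $k$ sets $E_i$ are disjoint, and each has size $S_{opt}/k>0$. Therefore $k\le\binom n2$.

Conversely, choose $k$ different pairs, and let $\pi_i$ consist of the $i$th pair and singletons. Then (a) applies with $\pi$ the partition into singletons, and $S_{opt}=S(\pi)=k$. □

## 5. Discussion

Table 1 lists what each route needs in order to prove both halves of the theorem from the definitions.

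Table 1. Ingredients of three proofs.

| | Filkov and Skiena [1] | Nearest input, with the example of [1] | Section 4.1 |
|---|---|---|---|
| Fact about $d$ | triangle inequality | triangle inequality | count on each pair |
| Finding a good input | averaging | choose one nearest the optimum | averaging |
| Upper bound | $2$ | $2-2/k$, omitting the term $i=j$ | $2-2/k$ |
| Tightness | compute distances in the example | compute distances in the example | equality in (2) |

Compared with the pairwise argument of [3], we count disagreements with an arbitrary partition $\pi$ instead of counting co-clusterings. The counts then add up to exactly $S(\pi)$, so no separate lower bound on the optimum is needed. Because the counts are integers, the sharp constant and its equality case come from the same step.

The gain is small, and it concerns the two halves taken together. Once the triangle inequality is granted, (1) already proves the upper bound in one line, and it applies to every metric. We have not found a strictly simpler proof of that half by itself.
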